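# Prior mean of correlations under the Shrinkage Inverse-Wishart distribution: a uniform expansion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliciting a Shrinkage Inverse-Wishart prior requires the mean of the correlations that it induces. Jiang et al. (2026) obtained the approximation $\mathbb E(\mathbf R_{kk'})\approx 2P_{kk'}/(K+2)$ for equal scales and a vanishing correlation hyperparameter. This paper proves a non-asymptotic version that allows unequal scales and large entries of $P$. Its constants are absolute, and both of the original error terms are improved. The range of validity is given by a spectral condition, which is sharp up to a constant for equicorrelated matrices. For these matrices we also find the exact threshold. As $K\to\infty$, the mean correlation vanishes if and only if the common level $\rho$ is at most $1/(2\nu-4)$, and above this level we identify the limiting distribution. The main tool is a Poincaré inequality for the eigenvectors of the prior.

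## 1 Introduction

A prior on a $K\times K$ covariance matrix $\mathbf\Sigma$ is often chosen from beliefs about its correlation matrix $\mathbf R$. This requires a formula linking the hyperparameters to $\mathbb E(\mathbf R_{kk'})$. For the Inverse-Wishart distribution, the question reduces to a $2\times2$ marginal. For the Shrinkage Inverse-Wishart distribution $\mathcal{SIW}_1$ of Berger, Sun and Song (2020), no such reduction is available.

Berger et al. (2020) compute moments of $\mathbf\Sigma$ explicitly when the scale matrix is a multiple of the identity. Jiang (2025) develops samplers for general scale matrices. Kim et al. (2025) study the posterior eigenstructure of a generalized family under a spiked model. The closest result is Theorem 5 of Jiang et al. (2026). For $\mathbf\Sigma\sim\mathcal{SIW}_1(P,\mathbf 1,\nu)$ and $\varepsilon=\max_{i\ne j}|P_{ij}|$, it states that
$$
\mathbb E(\mathbf R_{kk'})=\frac{2}{K+2}P_{kk'}+O\Big(\varepsilon^2+\frac1{K^2\nu}\Big)\qquad(\varepsilon\to0,\ K\to\infty,\ \nu\to\infty).\tag{1}
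$$
Its proof is a Taylor expansion in $\varepsilon$ at fixed $(K,\nu)$, so the dependence of $O(\varepsilon^2)$ on $K$ and $\nu$ is not controlled. Unequal scales and larger correlations are treated there by simulation.

We improve (1) in three ways.

1. **Error.** We obtain the error $C\big(\varepsilon/(K^2\nu)+\nu\varepsilon^3/K\big)$, with $C$ absolute. When $\nu\varepsilon$ is below an absolute constant, this gains a factor $1/K$ in the first error term of (1) and a factor $\varepsilon$ in the second.
2. **Hyperparameters.** The expansion extends to unequal scales and to matrices $P$ with entries of order one, including nearly singular ones.
3. **Range.** For equicorrelated $P$, we find the exact level at which the correlations stop vanishing as $K\to\infty$. We also show that (1) cannot hold uniformly without a condition linking $\varepsilon$, $K$ and $\nu$.

The proofs build on known methods. We combine the curvature criterion of Bakry and Émery (1985) with a Lyapunov-type estimate in the spirit of Bakry et al. (2008). We then integrate by parts on the orthogonal group, as in the Schwinger–Dyson method (Collins, Guionnet and Maurel-Segala 2009). The threshold comes from the condensation of conditioned heavy-tailed sums (Ferrari, Landim and Sisko 2007; Armendáriz and Loulakis 2011).

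**Organization.** Section 2 treats general scale matrices. Section 3 treats a global correlation level. Proofs are collected in Appendix A.

**Notations.** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms, and $e_1,\dots,e_K$ for the canonical basis. The symbol $\lesssim$ hides an absolute constant. Throughout, $K\ge4$, $\nu\ge5$, $k\neq k'$, $\alpha=\nu-1$ and $\beta=\nu-2$.

## 2 Elicitation for a general scale matrix

### 2.1 Shrinkage Inverse-Wishart prior

**Definition.** Let $P\succ0$ be a correlation matrix, and let $\Psi_{ij}=\sigma_i\sigma_jP_{ij}$ with $\sigma_i>0$. The distribution $\mathcal{SIW}_1(P,\vec\sigma,\nu)$ has density proportional to
$$
\frac{\exp\big(-\frac12\operatorname{tr}(\Psi\Sigma^{-1})\big)}{(\det\Sigma)^{\nu}\prod_{i<j}(\lambda_i-\lambda_j)},
$$
where $\lambda_1>\dots>\lambda_K>0$ are the eigenvalues of $\Sigma$. The induced correlation is $\mathbf R_{kk'}=\mathbf\Sigma_{kk'}/\sqrt{\mathbf\Sigma_{kk}\mathbf\Sigma_{k'k'}}$. Its law is unchanged when $\Psi$ is multiplied by a constant. We therefore normalize
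$$
\operatorname{tr}\Psi=K,\qquad A=\Psi-I_K .
$$

**Spectral representation.** The following representation goes back to Berger et al. (2020). For $\Gamma\in SO(K)$ with columns $\gamma_i$, let $q_i=\gamma_i^\top\Psi\gamma_i$. The Jacobian of the eigendecomposition cancels the product of eigengaps. The eigenvectors and unordered eigenvalues thus have density proportional to $\prod_i\lambda_i^{-\nu}e^{-q_i/(2\lambda_i)}$. Consequently
$$
S:=2\beta\,\mathbf\Sigma=\sum_{i=1}^Kq_i\xi_i\,\gamma_i\gamma_i^\top,\qquad \Gamma\sim\mu(d\Gamma)\propto\prod_{i=1}^Kq_i^{-\alpha}\,d\Gamma .\tag{2}
$$
Here $d\Gamma$ is Haar measure. The $\xi_i$ are independent of $\Gamma$ and iid inverse-gamma with shape $\alpha$ and scale $\beta$, so that $\mathbb E\xi_i=1$. The measure $\mu$ is invariant under signed permutations of the columns that have determinant one. In particular, $\mathbb Eq_i=1$ and $\mathbb E\gamma_i\gamma_i^\top=I_K/K$.

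For $i\ne j$, let $D_{ij}$ be the derivative along the rotation of columns $i$ and $j$, so that $D_{ij}\gamma_i=\gamma_j$ and $D_{ij}\gamma_j=-\gamma_i$. Put $\nabla f=(D_{ij}f)_{i<j}$.

**Proposition 1.** *For each integer $p\ge1$ there is $c_p>0$ such that, if $\nu\|A\|\min(1,\|A\|)\le c_pK$, then for all smooth $f$*
$$
\mathbb V_\mu(f)\le\frac8K\,\mathbb E_\mu|\nabla f|^2,\qquad\text{and}\qquad \mathbb E_\mu\, q_i^{-p}\le2^p .
$$

See Appendix A.1. No lower bound on the eigenvalues of $\Psi$ is needed, although the density of $\mu$ can be arbitrarily large when $\Psi$ is nearly singular.

### 2.2 Approximation of $\mathbb E(\mathbf R_{kk'})$

Define
$$
r^2=\max_i\frac1K\sum_{j=1}^KA_{ij}^2,\qquad b=|A_{kk'}|+|A_{kk}-A_{k'k'}| .
$$

**Theorem 2.** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $\mathbf\Sigma\sim\mathcal{SIW}_1(P,\vec\sigma,\nu)$ with $K\ge4$ and $\nu\ge5$, and suppose that*
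$$
\nu\|A\|\min(1,\|A\|)\le cK,\qquad \nu r^2\le1 .\tag{3}
$$
*Then*
$$
\left|\mathbb E(\mathbf R_{kk'})-\frac2{K+2}\,\frac{\sigma_k\sigma_{k'}}{K^{-1}\sum_l\sigma_l^2}\,P_{kk'}\right|\le C\,\frac{b+r}{K}\Big(\frac1{K\nu}+\nu r^2\Big).
$$

See Appendix A.2. For equal scales, $(P^2)_{ii}\le\|P\|$ gives $Kr^2\le\min(\|A\|,\|A\|^2)$. The second condition in (3) then follows from the first. We also have $b,r\le\varepsilon$ and $\|A\|\le\min(K\varepsilon,\|P\|)$, which yields the next statement.

**Corollary 3.** *Let $\mathbf\Sigma\sim\mathcal{SIW}_1(P,\mathbf 1,\nu)$.*

1. *If $\nu\varepsilon\min(1,K\varepsilon)\le c$, then*
$$\Big|\mathbb E(\mathbf R_{kk'})-\frac{2P_{kk'}}{K+2}\Big|\lesssim\frac{\varepsilon}{K^2\nu}+\frac{\nu\varepsilon^3}{K}.$$
2. *If $\nu\|P\|\le cK$, then, whatever the value of $\varepsilon$,*
$$\Big|\mathbb E(\mathbf R_{kk'})-\frac{2P_{kk'}}{K+2}\Big|\lesssim\frac{\nu\|P\|}{K^2}\Big(|P_{kk'}|+\sqrt{\|P\|/K}\Big).$$

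Point 1 applies whenever $\varepsilon\to0$ at fixed $(K,\nu)$, which is the regime in which (1) was proved. Point 2 covers, for example, $P_{ij}=0.9^{|i-j|}$. Its operator norm is at most $19$, so the error is $O(\nu/K^2)$.

**Hyperparameter elicitation.** Theorem 2 shows that the scales multiply the slope $2/(K+2)$ by an explicit factor, which depends on the pair. As an informal comparison, Jiang et al. (2026) simulate $K=20$ with $\sigma_l\sim U(0.5,10)$ and fit the slope $0.066$, whereas $2/22\approx0.091$. The correction $(\mathbb E\sigma_l)^2/\mathbb E\sigma_l^2$ brings the latter value to about $0.071$. We do not claim that (3) holds in that experiment.

## 3 Elicitation of a global correlation level

We now take
$$
\vec\sigma=\mathbf 1,\qquad P=(1-\rho)I_K+\rho\,\mathbf 1\mathbf 1^\top,\qquad0<\rho<1.\tag{4}
$$
Up to constants, condition (3) becomes $\nu\rho\le c$ when $K\rho\ge1$, and $\nu K\rho^2\le c$ when $K\rho\le1$. Both restrictions are needed.

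**Theorem 4.** *Under (4), fix $\rho$ and $\nu$ and let $K\to\infty$.*

1. *If $\rho\le1/(2\nu-4)$, then $\mathbf R_{kk'}\to0$ in probability.*
2. *If $\rho>1/(2\nu-4)$, put $m=\dfrac{1-\rho}{(2\nu-5)\rho}<1$ and $\kappa=\rho(1-m)$. Then*
$$
\mathbf R_{kk'}\xrightarrow{d}\frac{\kappa\xi\,YY'}{\sqrt{(1-\kappa+\kappa\xi Y^2)(1-\kappa+\kappa\xi Y'^2)}},
$$
*where $Y,Y'\sim\mathcal N(\sqrt{1-m},m)$ and $\xi\overset d=\xi_1$ are independent. The mean $\mathbb E(\mathbf R_{kk'})$ converges to the mean of this limit, which is strictly positive.*

See Appendix A.3. Taking $\rho=1/\nu$ shows that Theorem 2 is false with $c=1$. Moreover, the limit in point 2 tends to $\rho$ as $\nu\to\infty$. Thus $\mathcal{SIW}_1$ can encode a large global correlation in high dimension, once $\nu$ is large enough.

**Proposition 5.** *Under (4), let $\rho\to0$ with $K\rho\le1$.*

1. *If $\nu K\rho^2\to\infty$, then $\mathbb E(\mathbf R_{kk'})/\rho\to1$.*
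2. *If $K$ is fixed and $\nu\rho^2\to t>0$, then $\mathbb E(\mathbf R_{kk'})/\rho$ has a limit $g_K(t)$. As $t\to0$,*
$$
g_K(t)=\frac2{K+2}+\frac{12K^3}{(K+2)^2(K+4)(K+6)}\,t+O_K(t^2).
$$

See Appendix A.4. Point 2 shows that the order $\nu\varepsilon^3/K$ in Corollary 3 is attained.

**Remark 1.** For $\rho=1/K$ and $\nu=K^2$, point 1 gives $\mathbb E(\mathbf R_{kk'})\sim1/K$. Formula (1) with a uniform constant would give $O(K^{-2})$. Hence (1) does not hold as an unrestricted joint limit.

## 4 Conclusion and perspectives

Under condition (3), the mean correlation of $\mathcal{SIW}_1$ is linear in the normalized scale matrix, up to an error controlled uniformly in $K$ and $\nu$. For a global correlation level above $1/(2\nu-4)$, one eigenvector keeps a positive overlap with the common direction, and the correlations no longer vanish.

We have not computed $c$ and $C$, so Theorem 2 does not certify a numerical accuracy in a given small dimension. The exact threshold for scale matrices with several large eigenvalues also remains to be determined.

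## A Proofs

Put $a_{ij}=\gamma_i^\top A\gamma_j$, so that $q_i=1+a_{ii}$. Let
$$
H=-\alpha\sum_i\log q_i,\qquad w_i=\sum_ja_{ij}^2\Big(\frac1{q_j}-\frac1{q_i}\Big).
$$
For $i\ne j$, differentiation gives
$$
D_{ij}q_i=2a_{ij},\qquad D_{ij}a_{ij}=q_j-q_i,\qquad D_{ij}H=2\alpha a_{ij}\Big(\frac1{q_j}-\frac1{q_i}\Big).
$$
By invariance of Haar measure,
$$
\mathbb E[D_{ij}f+fD_{ij}H]=0.\tag{5}
$$

### A.1 Proposition 1

The operator $L=\sum_{i<j}\big(D_{ij}^2+(D_{ij}H)D_{ij}\big)$ satisfies $\mathbb E[gLf]=-\mathbb E[\nabla f\cdot\nabla g]$.

**Curvature identity.** Given $f$, let $X$ be the antisymmetric matrix with $X_{ji}=D_{ij}f$, and let $X_i$ be its columns. Set
$$
Q=\sum_{i<j}|\nabla D_{ij}f|^2,\qquad H''=\frac{d^2}{dt^2}H(\Gamma e^{tX})\Big|_{t=0},
$$
where $X$ is held fixed in the derivative. The integrated Bochner identity is
$$
\mathbb E(Lf)^2=\mathbb EQ-\mathbb EH''.
$$
To check it, expand $-\mathbb E[\nabla f\cdot\nabla Lf]$. The Laplacian $\sum D_{ij}^2$ commutes with each $D_{ij}$. The remaining commutator terms cancel because the structure constants are totally antisymmetric.

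For distinct $i,j,l$ we have $[D_{il},D_{lj}]=\pm D_{ij}$. Hence $(D_{ij}f)^2\le2(D_{il}D_{lj}f)^2+2(D_{lj}D_{il}f)^2$. Summing gives $(K-2)|\nabla f|^2\le2Q$, and so
$$
K\|X\|_F^2=2K|\nabla f|^2\le8Q.\tag{6}
$$
It suffices to prove $\mathbb EH''\le\frac12\mathbb EQ$. Indeed, this gives $\mathbb E(Lf)^2\ge\frac K8\mathbb E|\nabla f|^2$, so every nonzero eigenvalue of $-L$ on the compact connected group $SO(K)$ is at least $K/8$.

Let $M=\Gamma^\top\Psi\Gamma$. Along $\Gamma e^{tX}$,
$$
q_i'=2(Me_i)\cdot X_i,\qquad q_i''=2X_i^\top MX_i-2(XMe_i)\cdot X_i,\qquad H''=\alpha\sum_i\Big(\frac{q_i'^2}{q_i^2}-\frac{q_i''}{q_i}\Big).
$$
The first two formulas remain true with $M-I_K$ in place of $M$.

**Case $\|A\|\le1/2$.** Here $q_i\ge1/2$, which gives the negative moments. Since $\sum_iq_i''=0$, we may replace $1/q_i$ by $1/q_i-1$ in the last term of $H''$. We have
$$
|q_i'|\le2\|A\||X_i|,\qquad\sum_i|q_i''|\le4\|A\|\|X\|_F^2,\qquad|1/q_i-1|\le2\|A\|.
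$$
Thus $H''\le24\alpha\|A\|^2\|X\|_F^2\le192c_pQ$, which is enough.

**Case $\|A\|>1/2$.** Put $\psi=\|\Psi\|\le3\|A\|$ and $d=K/\psi$. The hypothesis gives $\alpha/d\le6c_p$, so we may assume $d\ge64$ and $d\ge8(\alpha+p)$. Since $\sum_{j\ne i}a_{ij}^2\le|Me_i|^2\le\psi q_i$,
$$
|\nabla q_i|^2\le4\psi q_i,\qquad Lq_i=2K(1-q_i)+4\alpha w_i\ge2K(1-q_i)-4\alpha\psi.\tag{7}
$$
For $1\le n\le p$, insert (7) into $\mathbb E[q_i^{-n}Lq_i]=n\mathbb E[q_i^{-n-1}|\nabla q_i|^2]$. This gives $\mathbb Eq_i^{-n}\le2\mathbb Eq_i^{1-n}$, and the moment bound follows.

We next control the region where $q_i$ is small. Let $h(q)=\frac d{16}(1/q-2)_+$. Expanding $\mathbb E|\nabla g+gh(q_i)\nabla q_i|^2\ge0$ and integrating by parts gives
$$
\mathbb E[g^2V]\le\mathbb E|\nabla g|^2,\qquad V=h(q_i)Lq_i+(h'-h^2)(q_i)|\nabla q_i|^2.
$$
For $q_i>1/2$ we have $V=0$. For $q_i<1/2$, (7) gives $Lq_i\ge K/2$ and
$$
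V\ge\frac K{q_i}\Big(\frac{d(1-2q_i)}{64}-\frac14\Big).
$$
Hence $V\ge Kd/(256q_i)$ when $q_i<1/4$, and $V\ge-K$ elsewhere. Apply this to $g=D_{ij}f$, sum over $i\neq j$, and use (6). With $U=\sum_{i:\,q_i<1/4}|X_i|^2/q_i$, we obtain
$$
Kd\,\mathbb EU\le2560\,\mathbb EQ .
$$

Since $M\succ0$,
$$
H''\le\alpha\sum_i\frac{4\psi|X_i|^2+2|XMe_i||X_i|}{q_i}.
$$
The indices with $q_i\ge1/4$ contribute at most $24\alpha\psi\|X\|_F^2$. For the others we use $|XMe_i|\le\|X\|_F\sqrt{\psi q_i}$. They contribute at most $4\alpha\psi U+2\alpha\|X\|_F\sqrt{\psi KU}$. Therefore
$$
H''\le\frac{25\alpha}d\big(K\|X\|_F^2+KdU\big).
$$
For small $c_p$, the expectation of the right side is at most $\frac12\mathbb EQ$. ∎

### A.2 Theorem 2

In this subsection, $F=O(t)$ means that for every $p$ we have $\|F\|_p\le C_pt$, provided the constant $c$ in (3) is small enough in terms of $p$. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder. The final estimate uses finitely many exponents, so its constants are absolute.

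We put $\eta=\alpha^{-1/2}$, so that $r\le\eta\le1/2$, and $E_0=\operatorname{span}(e_k,e_{k'})$. Note that $|Ae_l|\le\sqrt K\,r$ for all $l$, and $\|A\|\le Kr$.

For centered $F$ and $p=4,8,\dots$, Proposition 1 applied to $F^{p/2}$ gives $\|F\|_p^2\le\|F\|_{p/2}^2+2p^2\|\nabla F\|_p^2/K$. By induction,
$$
|\nabla F|=O(t)\quad\Longrightarrow\quad F-\mathbb EF=O(t/\sqrt K).\tag{8}
$$
We bound gradients through $|\nabla F|^2\le2\sum_i|\nabla_iF|^2$, where $\nabla_i$ is the Euclidean gradient in $\gamma_i$.

For a deterministic vector $v$, the variables $v\cdot\gamma_i$ and $a_{ij}$ are centered, by the symmetries of $\mu$. Thus (8) gives, in this order,
$$
v\cdot\gamma_i=O(|v|/\sqrt K),\qquad e_l^\top A\gamma_i=O(r),\qquad|A\gamma_i|=O(\sqrt K\,r),\qquad a_{ij}=O(r).\tag{9}
$$
Also $q_i^{\pm1}=O(1)$. If $f$ is smooth on $(0,\infty)$ and $f'(q_1)=O(t)$, then (8) gives $f_i:=f(q_i)-\mathbb Ef(q_i)=O(tr)$. Define
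$$
T_f=\sum_if_i\gamma_i\gamma_i^\top .
$$
For $f(q)=1/q$ we write $\omega_i$ and $W$ in place of $f_i$ and $T_f$.

For a unit vector $e$, let $\partial_e=\sum_{j\ne1}(e\cdot\gamma_j)D_{1j}$. Then $\partial_e\gamma_j=1_{\{j=1\}}e-(e\cdot\gamma_j)\gamma_1$. Applying (5) with $D_{1j}$ to $(e\cdot\gamma_j)g$ and summing over $j\ne1$ gives
$$
(K-1)\,\mathbb E[(e\cdot\gamma_1)g]=\mathbb E[\partial_eg+g\,\partial_eH].\tag{10}
$$

**Lemma 6.** *Let $e\in E_0$ and $v\in\mathbb R^K$ be deterministic unit vectors. Then $\partial_eH=O(1)$. If $f'(q_1)=O(t)$, then $v^\top T_fe=O(tr/\sqrt K)$.*

*Proof.* We have
$$
\nabla_i(v^\top T_fe)=2f'(q_i)(v\cdot\gamma_i)(e\cdot\gamma_i)A\gamma_i+f_i\big((e\cdot\gamma_i)v+(v\cdot\gamma_i)e\big).\tag{11}
$$
Its norm is $O(tr/\sqrt K)$. By (8),
$$
v^\top(T_f-\mathbb ET_f)e=O(tr/\sqrt K).\tag{12}
$$

We next bound $|AWe|$. By (12), each coordinate of $A(W-\mathbb EW)e$ is $O(r^2)$. The law of $W$ is invariant under conjugation by the reflection along any eigenvector of $A$, so $\mathbb EW$ commutes with $A$. Moreover $\|\mathbb EW\|\lesssim r$ by (9). Hence $|A(\mathbb EW)e|\lesssim r|Ae|$, and
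$$
|AWe|=O(\sqrt K\,r^2).
$$

The variable $F=e^\top WA\gamma_1$ is odd in $\gamma_1$ and even in the other columns, so it is centered. Its gradient $\nabla_iF$ is $1_{\{i=1\}}AWe$ plus the right side of (11) with $f(q)=1/q$ and $v=A\gamma_1$. The latter has norm $O(r^2)$, because $v\cdot\gamma_i=a_{1i}$. Thus $F=O(r^2)$ by (8), and
$$
\partial_eH=2\alpha\big(e^\top WA\gamma_1-\omega_1e^\top A\gamma_1\big)=O(\alpha r^2)=O(1).
$$

It remains to bound the mean of $v^\top T_fe$. By exchangeability and (10),
$$
\mathbb E\,v^\top T_fe=\frac K{K-1}\,\mathbb E\Big[f_1\,v\cdot e+(v\cdot\gamma_1)\big(f'(q_1)\partial_eq_1-f_1\,e\cdot\gamma_1+f_1\partial_eH\big)\Big].
$$
Here $\mathbb Ef_1=0$ and $\partial_eq_1=2e^\top A\gamma_1-2(e\cdot\gamma_1)a_{11}=O(r)$. The mean is therefore $O(tr/\sqrt K)$. ∎

Let $\Omega=S^{-1}$, and define
$$
\theta_i=\frac1{q_i\xi_i}-\mathbb E\frac1{q_i\xi_i}=\frac1{q_i}\Big(\frac1{\xi_i}-\frac\alpha\beta\Big)+\frac\alpha\beta\,\omega_i,\qquad B=\sum_i\theta_i\gamma_i\gamma_i^\top,\qquad\tau=\mathbb E\theta_1^2.
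$$
Since $\beta/\xi_i$ is gamma with shape $\alpha$, we have $\theta_i=O(\eta)$. The matrix $\Omega-B$ is a deterministic multiple of $I_K$.

**Lemma 7.** *For deterministic unit vectors $e,e'\in E_0$ and $v\in\mathbb R^K$,*
$$
|Bv|=O(\eta),\qquad v^\top Be=O\Big(\frac\eta{\sqrt K}\Big),\qquad v^\top(B^2-\tau I_K)e=O\Big(\frac{\eta^2}{\sqrt K}\Big),\qquad\|e'^\top(S-I_K)e\|_{7/2}\lesssim\frac\eta{\sqrt K}.
$$

*Proof.* The first bound follows from $|Bv|^2=\sum_i\theta_i^2(v\cdot\gamma_i)^2$.

Given $\Gamma$, each of $B$, $B^2-\tau I_K$ and $S-I_K$ has a conditional mean of the form $T_f$. The respective functions are
$$
\frac{\alpha}{\beta q},\qquad\frac{\mathbb V(1/\xi_1)}{q^2}+\frac{\alpha^2}{\beta^2}\Big(\frac1q-\mathbb E\frac1{q_1}\Big)^2,\qquad q .
$$
Lemma 6 applies to them with $t=1$, $\eta$ and $1$.

What remains in each case is a sum of $K$ conditionally independent centered terms $F_i$. For $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iF_i\|_p^2\le C_p\sum_i\|F_i\|_p^2$. In the first two cases the terms are $O(\eta/K)$ and $O(\eta^2/K)$. In the third, $\|F_i\|_{7/2}\lesssim\|\xi_1-1\|_{7/2}/K\lesssim\eta/K$. The last step uses $\xi_1-1=\xi_1(1-1/\xi_1)$ and the bound $\|\xi_1\|_{15/4}\lesssim1$, valid for $\alpha\ge4$. ∎

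*Proof of Theorem 2.* The proposed main term equals $2A_{kk'}/(K+2)$. We compare it with $\mathbb ES_{kk'}$, and then compare $\mathbb ES_{kk'}$ with $\mathbb E\mathbf R_{kk'}$.

**Step 1: the mean of $S_{kk'}$.** Write $x_j=e_k\cdot\gamma_j$, $y_j=e_k^\top A\gamma_j$ and $\partial=\partial_{e_k}$. Primes denote the same objects for $k'$. By (2), $\mathbb ES_{kk'}=K\mathbb E[a_{11}x_1x_1']$.

Apply (5) with $D_{1j}$ to $a_{1j}x_1x_1'$ and sum over $j\ne1$. This gives
$$
(K+2)\mathbb E[a_{11}x_1x_1']=\mathbb E[y_1x_1'+x_1y_1']+2\alpha\mathbb E[w_1x_1x_1'].
$$
Since $\mathbb E\gamma_1\gamma_1^\top=I_K/K$, we obtain the exact identity
$$
(K+2)\,\mathbb ES_{kk'}=2A_{kk'}+2\alpha K\,\mathbb E[w_1x_1x_1'].\tag{13}
$$
Now use (10) twice, noting that $\partial x_1'=-x_1x_1'$:
$$
K(K-1)\mathbb E[w_1x_1x_1']=\mathbb E\big[\partial'\partial w_1+\partial'w_1\,\partial H+\partial w_1\,\partial'H+w_1\,\partial H\,\partial'H+w_1\,\partial'\partial H\big].\tag{14}
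$$

Put $\bar r=r+|A_{kk'}|$. We have
$$
\partial a_{ij}=1_{\{i=1\}}y_j+1_{\{j=1\}}y_i-x_ia_{1j}-x_ja_{1i},\qquad\partial'x_j=-x_j'x_1,\qquad\partial'y_j=1_{\{j=1\}}A_{kk'}-x_j'y_1.
$$
So $a_{ij}$, $\omega_j$ and their images under $\partial$ or $\partial'$ are $O(r)$. Their images under $\partial'\partial$ are $O(\bar r)$. As $w_1=\sum_ja_{1j}^2(\omega_j-\omega_1)$,
$$
w_1,\ \partial w_1,\ \partial'w_1=O(Kr^3),\qquad\partial'\partial w_1=O(Kr^2\bar r).
$$

For $j\neq1$, we have more precisely $\partial'a_{1j}=y_j'+O(r/\sqrt K)$ and $\partial'\omega_j=O(r/\sqrt K)$. Differentiating $\partial H=2\alpha\sum_{j\ne1}x_ja_{1j}(\omega_j-\omega_1)$ therefore gives
$$
\frac{\partial'\partial H}{2\alpha}=e_k^\top WAe_{k'}-\omega_1A_{kk'}-(\partial'\omega_1)(y_1-x_1a_{11})+O(r^2)=O(r\bar r),
$$
where Lemma 6 bounds the first term. Since $\alpha r^2\le1$, the right side of (14) is $O(Kr^2\bar r)$. By (13),
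$$
\Big|\mathbb ES_{kk'}-\frac{2A_{kk'}}{K+2}\Big|\lesssim\frac{\alpha r^2\bar r}K.\tag{15}
$$

**Step 2: an identity for the normalization.** The density of $S$ is $e^{-\beta\operatorname{tr}(A\Omega)}$ times a function of its eigenvalues. For an antisymmetric matrix $Z$, write $Z\cdot F=\frac d{dt}F(e^{tZ}Se^{-tZ})|_{t=0}$. Let $N=A\Omega-\Omega A=AB-BA$. Integration by parts at fixed eigenvalues gives
$$
\mathbb E[Z\cdot F]=2\beta\,\mathbb E[F\,u^\top Nv]\qquad\text{for }Z=uv^\top-vu^\top.\tag{16}
$$
In each use below, integrability follows from Lemma 7 and Hölder's inequality.

Let $Z_0=e_ke_{k'}^\top-e_{k'}e_k^\top$, and set
$$
x=\frac{S_{kk}-S_{k'k'}}2,\qquad s=\frac{S_{kk}+S_{k'k'}}2-1,\qquad\Phi=\arcsin\frac x{1+s}-x.
$$
Then $Z_0\cdot x=2S_{kk'}$ and $Z_0\cdot s=0$. Since $(1+s)^2-x^2=S_{kk}S_{k'k'}$, we get $Z_0\cdot\Phi=2(\mathbf R_{kk'}-S_{kk'})$. Hence
$$
\mathbb E\mathbf R_{kk'}-\mathbb ES_{kk'}=\beta\,\mathbb E[\Phi N_{kk'}].\tag{17}
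$$

Taylor's formula near $x=s=0$, and the boundedness of $\arcsin$ elsewhere, give
$$
|\Phi|\lesssim(|x|+|s|)^2,\qquad|\Phi+xs|\lesssim(|x|+|s|)^3.
$$
By Lemma 7,
$$
\|\Phi\|_{7/4}\lesssim\eta^2/K,\qquad\|\Phi+xs\|_{7/6}\lesssim\eta^3/K^{3/2}.\tag{18}
$$
Let $\Pi_0$ be the orthogonal projection on $E_0$, and let $\Pi=I_K-\Pi_0$. Then
$$
N_{kk'}=A_{kk'}(B_{k'k'}-B_{kk})+(A_{kk}-A_{k'k'})B_{kk'}+(\Pi Ae_k)^\top Be_{k'}-(\Pi Ae_{k'})^\top Be_k.\tag{19}
$$

**Step 3: the first two terms of (19).** Let $l,l'\in\{k,k'\}$. By (18), replacing $\Phi$ by $-xs$ in $\mathbb E[\Phi B_{ll'}]$ costs $O(\eta^4/K^2)$.

As in Lemma 7, split each of $x$, $s$ and $B_{ll'}$ into its conditional mean given $\Gamma$ and a centered sum. Each conditional mean is $O(r/\sqrt K)$. The products containing one of them therefore have expectation $O(r\eta^2/K^{3/2})$.

In the product of the three centered sums, only the $K$ diagonal terms have nonzero conditional mean. Each equals a coefficient of size $O(K^{-3})$ times
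$$
\mathbb E\Big[(\xi_1-1)^2\Big(\frac1{\xi_1}-\frac\alpha\beta\Big)\Big]=-\frac2{\beta(\beta-1)}.
$$
Thus the first two terms of (19) contribute to (17) at most a constant times
$$
\frac bK\Big(\frac r{\sqrt K}+\frac1{K\alpha}\Big).\tag{20}
$$

**Step 4: the last two terms of (19).** Each has the form $\pm u\cdot y$, where $u\perp E_0$ is deterministic, $|u|\le\sqrt K\,r$, and $y=\Pi Be$ with $e\in\{e_k,e_{k'}\}$.

For $l\notin\{k,k'\}$, the matrix $Z=ue_l^\top-e_lu^\top$ vanishes on $E_0$. So $Z\cdot\Phi=0$ and $Z\cdot y=Zy$. Apply (16) to $F=\Phi\,e_l^\top y$ and sum over $l$:
$$
-(K-3)\,\mathbb E[\Phi\,u\cdot y]=2\beta\,\mathbb E[\Phi\,u^\top Ny].\tag{21}
$$
Write $u^\top Ny=Y_0+Y_1$, where
$$
Y_0=u^\top A\Pi_0By-u^\top B\Pi_0Ay,\qquad Y_1=u^\top A\Pi By-u^\top B\Pi Ay.
$$

Lemma 7 provides the following bounds:

- each coordinate of $Ay$ is $O(r\eta)$;
- $|\Pi_0Bu|=O(r\eta)$ and $|Bu|=O(\sqrt K\,r\eta)$;
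- for deterministic $v$, we have $v^\top By=v^\top B^2e-v^\top B\Pi_0Be=\tau\,v\cdot e+O(|v|\eta^2/\sqrt K)$.

Since $|\Pi_0Au|\lesssim Kr^2$ and $|\Pi Au|\le K^{3/2}r^2$, it follows that
$$
Y_0=\zeta+O(\sqrt K\,r^2\eta^2),\qquad Y_1=O(Kr^2\eta^2).
$$
Here $\zeta=\tau u^\top Ae$ is deterministic, and $|\zeta|\lesssim Kr^2\eta^2$. By (18),
$$
|\mathbb E[\Phi(Y_0-\zeta)]|\lesssim r^2\eta^4/\sqrt K.\tag{22}
$$

The remaining term $F=\Phi(Y_1+\zeta)$ requires one more cancellation. Let $S_t=e^{tZ_0}Se^{-tZ_0}$. The function $\Phi(S_t)$ changes sign under $t\mapsto t+\pi/2$. The function $Y_1(S_t)$ is $Y_1$ with $e$ replaced by $e^{-tZ_0}e\in E_0$, so it changes sign under $t\mapsto t+\pi$. Hence $\int_0^{2\pi}F(S_t)\,dt=0$, and
$$
F=Z_0\cdot G,\qquad G(S)=\frac1{2\pi}\int_0^{2\pi}t\,F(S_t)\,dt .
$$
Lemma 7 is uniform over unit vectors of $E_0$, so the bounds on $\Phi$ and $Y_1$ hold at every $S_t$. Thus $\|G\|_{3/2}\lesssim r^2\eta^4$. Lemma 7 also gives $N_{kk'}=(Ae_k)^\top Be_{k'}-(Ae_{k'})^\top Be_k=O(r\eta)$. By (16),
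$$
|\mathbb EF|=2\beta\,|\mathbb E[GN_{kk'}]|\lesssim r^3\eta^3.\tag{23}
$$
By (21)–(23), the last two terms of (19) contribute to (17) at most a constant times
$$
\frac{\beta^2}K\Big(\frac{r^2\eta^4}{\sqrt K}+r^3\eta^3\Big)\le\frac rK\Big(\frac r{\sqrt K}+\sqrt\alpha\,r^2\Big).\tag{24}
$$

The theorem follows by adding (15), (20) and (24), and using $r/\sqrt K\le1/(K\alpha)+\alpha r^2$. ∎

### A.3 Theorem 4

In this subsection, constants may depend on $\rho$ and $\nu$. Let $v=\mathbf 1/\sqrt K$, $u=\Gamma^\top v$ and $z_i=Ku_i^2$. Then $q_i=1-\rho+\rho z_i$. By (2), the density of $z$ on the simplex $\sum_iz_i=K$ is proportional to $\prod_i\varphi(z_i)$, where $\varphi$ is the probability density
$$
\varphi(z)\propto z^{-1/2}\Big(1+\frac{\rho z}{1-\rho}\Big)^{-\alpha},\qquad z>0 .
$$
This is a scaled beta-prime density with finite variance. Its mean is $m=(1-\rho)/((2\nu-5)\rho)$, and $m<1$ exactly when $\rho>1/(2\nu-4)$.

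**Step 1: the largest coordinate.** Let $*$ be the index of the largest $z_i$. We show that, in probability,
$$
z_*/K\to(1-m)_+,\qquad\max_{i\ne*}z_i/K\to0.\tag{25}
$$
This is the known condensation principle. We include a proof because the conditioning here is on an exact value of the sum.

Let $Z_1,\dots,Z_K$ be iid with density proportional to $e^{-sz}\varphi(z)$, where $s\ge0$, and let $\lambda$ be their average. Given $\lambda$, the vector $Z/\lambda$ has density on the simplex proportional to $\prod_iz_i^{-1/2}(1+\lambda\rho z_i/(1-\rho))^{-\alpha}$. The ratio of this expression to its value at $\lambda=1$ lies between $1$ and $\lambda^{-\alpha K}$. Hence, for every Borel set $\mathcal B$ and every $h>0$,
$$
\mathbb P(z\in\mathcal B)\le e^{\alpha Kh}\,\mathbb P\big(Z/\lambda\in\mathcal B\ \big|\ |\log\lambda|\le h\big).\tag{26}
$$

Suppose $m\ge1$. Choose $s$ so that $\mathbb EZ_i=1$. For fixed $h$, the conditioning event then has probability tending to one. Fix $\delta\in(0,1)$. If $h$ is small, $|\log\lambda|\le h$ and $\max_iZ_i/\lambda>\delta K$, then some $K-1$ of the $Z_i$ have sum at most $(1-\delta/2)K$. By Chernoff's bound, this has probability at most $Ke^{-c(\delta)K}$ for large $K$, with $c(\delta)>0$ independent of $h$. Taking $h<c(\delta)/\alpha$ in (26) proves (25).

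Suppose $m<1$. Take $s=0$ and $h=1/K$. The conditioning event $\mathcal C$ says that $\sum_iZ_i$ lies in an interval around $K$ of length between $2$ and $3$. Fix $0<\delta<(1-m)/4$. Let $\mathcal E_i$ be the event that the $Z_j$ with $j\ne i$ are all at most $\delta K$ and have sum within $\delta K$ of $mK$. Then $\mathbb P(\mathcal E_i)\to1$.

For large $K$, the events $\mathcal C\cap\mathcal E_i$ are disjoint. Integrating over $Z_i$ gives
$$
\mathbb P(\mathcal C)\ge K\varphi(2K)\ge c'K^{1/2-\alpha}.
$$
For any fixed $\delta'>0$, the same integration gives
$$
\sum_i\mathbb P(\mathcal C,\ Z_i>\delta'K,\ \mathcal E_i^c)\le3K\varphi(\delta'K)\,\mathbb P(\mathcal E_1^c)=o(K^{1/2-\alpha}).
$$
Bennett's inequality states that independent $X_i\le y$ with $\sum_i\mathbb EX_i^2\le V$ satisfy $\mathbb P(\sum_i(X_i-\mathbb EX_i)\ge x)\le(eV/(xy))^{x/y}$. Applied to $X_i=\min(Z_i,\delta'K)$ with $x=(1-m)K/2$, it yields
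$$
\mathbb P\big(\mathcal C,\ \max_iZ_i\le\delta'K\big)\le(C_{\delta'}/K)^{(1-m)/(2\delta')}.
$$
This is also $o(K^{1/2-\alpha})$ when $\delta'$ is small. So $\mathbb P(\bigcup_i\mathcal E_i\mid\mathcal C)\to1$. The prefactor in (26) is now $e^\alpha$, and $\delta$ is arbitrary, so (25) follows.

**Step 2: the $2\times2$ block of $S$.** The measure $\mu$ is invariant under left multiplication by rotations that fix $v$. Given $u$, the projections of $\Gamma^\top e_k$ and $\Gamma^\top e_{k'}$ on $u^\perp$ therefore form a uniformly distributed pair with Gram matrix $I_2-K^{-1}\mathbf 1\mathbf 1^\top$. We may thus write
$$
\sqrt K\,(\Gamma^\top e_k,\ \Gamma^\top e_{k'})=(u,u)+\big(g-(u\cdot g)u,\ g'-(u\cdot g')u\big)\,C_K .
$$
Here $g,g'$ are independent standard Gaussian vectors, independent of $u$ and of the $\xi_i$. The $2\times2$ matrix $C_K$ normalizes the Gram matrix, and it tends to $I_2$ in probability.

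Let $b_i^\top$ be row $i$ of this $K\times2$ matrix, and let $\pi_i=q_i\xi_i/K$. The block of $S$ indexed by $k,k'$ is $\sum_i\pi_ib_ib_i^\top$. Put $\kappa=\rho(1-m)_+$. By (25) and Chebyshev's inequality, in probability,
$$
\sum_{i\ne*}\pi_i\to1-\kappa,\qquad\sum_{i\ne*}\pi_i^2\to0 .
$$
Since $\sum_{i\ne*}\pi_iu_i^2\le\max_{i\neq*}\pi_i\to0$, the multiples of $u$ are negligible in the sum over $i\ne*$. Chebyshev's inequality for $g,g'$ then gives
$$
\sum_{i\ne*}\pi_ib_ib_i^\top\to(1-\kappa)I_2 .
$$

If $m\ge1$, then $\pi_*\to0$ and $b_*$ is tight. This proves point 1.

If $m<1$, the variable $g_*-(u\cdot g)u_*$ is centered Gaussian given $u$, with variance $1-u_*^2\to m$. Hence $(\pi_*,\operatorname{sign}(u_*)b_*)$ converges in law to $(\kappa\xi,(Y,Y'))$. This gives the stated limit, and the means converge because $|\mathbf R_{kk'}|\le1$.

Finally, the limiting mean is $\mathbb E\big[\mathbb E(h_\xi(Y)\mid\xi)^2\big]$, where $h_\xi(y)=y/\sqrt{y^2+(1-\kappa)/(\kappa\xi)}$. The function $h_\xi$ is odd and strictly increasing, and $Y$ is Gaussian with positive mean. The limiting mean is therefore positive. ∎

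### A.4 Proposition 5

Keep $v$ and $u$ from Appendix A.3, and put $p_i=u_i^2$ and $V=\sum_ip_i^2$. Given $u$, the vector $\gamma_i-u_iv$ is uniform on the sphere of radius $\sqrt{1-p_i}$ in $v^\perp$. Hence
$$
\mathbb E[(e_k\cdot\gamma_i)(e_{k'}\cdot\gamma_i)\mid u]=\frac{Kp_i-1}{K(K-1)},\qquad\mathbb E[(e_k\cdot\gamma_i)^4\mid u]\lesssim K^{-2}.
$$
We have $q_i\le2$ and
$$
S-I_K=-\rho I_K+K\rho\sum_ip_i\gamma_i\gamma_i^\top+\sum_iq_i(\xi_i-1)\gamma_i\gamma_i^\top.
$$
So each entry of $S-I_K$ has second moment $\lesssim\rho^2+1/(K\nu)$. Moreover, $|\mathbf R_{kk'}-S_{kk'}|$ is at most a constant times the sum of the squared entries of the $(k,k')$ block of $S-I_K$. This follows from Taylor's formula when these entries are small, and from $|\mathbf R_{kk'}|\le1$ otherwise. Therefore
$$
\Big|\mathbb E\mathbf R_{kk'}-\rho\,\frac{K\,\mathbb EV-1}{K-1}\Big|\lesssim\rho^2+\frac1{K\nu}.\tag{27}
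$$
In both regimes of the proposition, the right side is $o(\rho)$.

**Proof of point 1.** Let $\theta=K\rho/(1-\rho)\le4/3$ and $\vartheta=\theta^2/(1+\theta)\le1$. Relative to the uniform law on the sphere, $u$ has density proportional to $D^{-\alpha}$, where $D=(1+\theta)^{-1}\prod_i(1+\theta p_i)$. Expanding the product for the lower bound, and using $1+x\le e^x$ for the upper bound, we get
$$
e^{\vartheta(1-V)/4}\le1+\vartheta(1-V)/2\le D\le e^{\vartheta(1-p_1)}.
$$
Under the uniform law, $1-p_1$ is $\mathrm{Beta}(\frac{K-1}2,\frac12)$. It is at most $y\in(0,1)$ with probability at least $y^{K/2}/K$. Thus
$$
\mathbb P(1-V>8y)\le Ky^{-K/2}e^{-\alpha\vartheta y}.
$$
Since $\alpha\vartheta/K\gtrsim\nu K\rho^2\to\infty$, the right side tends to zero. So $\mathbb EV\to1$, and (27) gives point 1.

**Proof of point 2.** Uniformly in $u$,
$$
-\alpha\sum_i\log(1+\theta p_i)=-\alpha\theta+\tfrac12tK^2V+o(1).
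$$
The law of $u$ therefore converges to the uniform law tilted by $e^{tK^2V/2}$. By (27), $g_K(t)=(K\mathbb E_tV-1)/(K-1)$, where $\mathbb E_t$ refers to the tilted law. The moments of the Dirichlet distribution give
$$
\mathbb E_0V=\frac3{K+2},\qquad\mathbb V_0(V)=\frac{24(K-1)}{(K+2)^2(K+4)(K+6)}.
$$
The expansion follows from $\frac d{dt}\mathbb E_tV\big|_{t=0}=\frac12K^2\,\mathbb V_0(V)$. ∎
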